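\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\rr}{\mathbb R}
\newcommand{\pr}{\mathbb P}
\newcommand{\ex}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\F}{\mathcal F}
\newcommand{\Y}{\mathcal Y}
\newcommand{\one}{\mathbf 1}
\newcommand{\al}{\alpha}
\newcommand{\e}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\go}[2]{\xrightarrow{#1}_{#2}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exm}[thm]{Example}

\title{On the Vanishing Discount Limit in Multi-Species Harvesting with Observed or Hidden Regime-Switching: A Fluid Limit Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
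We study singular harvesting of $n$ interacting species with Lipschitz, self-limiting per capita growth rates, driven by nondegenerate environmental noise and an irreducible Markov chain. The chain is either observed, or hidden with regime-independent noise. As the discount rate $r$ vanishes, the scaled value $rV_r$ converges in the open orthant to the long-run average value. Our main result extends this limit up to the extinction boundary. Suppose that each set of species either can be rebuilt by harvesting alone in a time logarithmic in its depletion, or has an exponentially rare member under every strategy. Then $rV_r(x)-U(r\log^+(1/x))\to0$ uniformly on bounded subsets of the closed orthant, where $U$ is the value of a deterministic singular control problem on the faces of an orthant. We also prove that this hypothesis holds for all but at most $2^n-1$ values of a common mortality rate. Neither persistence nor a sign pattern of the interactions is assumed.
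\end{abstract}

\section{Introduction}

This paper deals with harvesting $n$ interacting populations in a random environment when the discount rate is small. The abundances satisfy
\begin{equation}\label{sde}
dX_i(t)=X_i(t)\Big[\mu_i(X(t),\al(t))\,dt+\sum_{j=1}^n\sigma_{ij}(\al(t))\,dW_j(t)\Big]-dZ_i(t),\qquad X(0-)=x,
\end{equation}
where $W$ is a Brownian motion, $\al$ is a finite Markov chain, and $Z_i$ is the cumulative harvest of species $i$. The value $V_r$ is the supremum of
\begin{equation}\label{payoff}
\ex\int_{[0,\infty)}e^{-rt}f(X(t-),\al(t))\cdot dZ(t).
\end{equation}

Song and Zhu \cite{SZ} studied problems of this type for fixed $r$ by means of constrained viscosity solutions. They described the boundary values through a hierarchy of problems, one for each set of surviving species. Their paper closes with two questions. The first concerns the behavior of the suitably scaled value as $r\to0$, and its relation to the average reward problem. The second concerns an unobservable chain.

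For one-dimensional diffusions the limit $r\to0$ is well understood; see \cite{AH,KXYZ,LLZ}. In higher dimensions, long-run average problems have been solved under structural conditions. Examples are linear dynamics with convex costs \cite{MRT}, bounded harvesting of the predator in a persistent predator--prey model \cite{NY}, and the class in \cite{CCF}, which includes a model with a hidden two-state chain. The discounted problem for several species is treated in \cite{HTPY}. For general interactions, even the unharvested system is hard to classify \cite{HN,HNS}, and good strategies may remove species.

The hierarchy of \cite{SZ} also shows that a limit at fixed $x$ can be only part of the answer. The limit of $rV_r$ is constant on each open face of the orthant, but the constants may differ. A boundary layer must then connect them. It describes the rebuilding of a depleted community: which species to restore, in which order, and how much income to give up in the meantime.

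We answer the first question for the systems \eqref{sde} under assumptions (A1)--(A3) below. These require Lipschitz and self-limiting growth rates, invertible $\sigma$, and bounded, nonnegative, uniformly continuous prices. The results also hold for a hidden chain, provided $\sigma$ does not depend on the regime.
\begin{itemize}
\item In the open orthant, $rV_r$ converges to the long-run average value (Theorem \ref{interior}).
\item If every set of species is \emph{recoverable} or \emph{doomed} (Definition \ref{d-rec}), then
\[
rV_r(x)-U\big(r\log^+(1/x_1),\dots,r\log^+(1/x_n)\big)\to0
\]
uniformly on bounded subsets of the closed orthant (Theorem \ref{main}). The function $U$ is the value of a deterministic singular control problem. It is also the smallest continuous nonincreasing supersolution of a hierarchy of first-order equations (Proposition \ref{pde}).
\item Every nonempty set of species has a mortality threshold, below which it is recoverable and above which it is doomed (Theorem \ref{dich}). The uniform limit therefore holds for all but at most $2^n-1$ values of a common mortality rate.
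\end{itemize}
We are not aware of an earlier description of this boundary layer for interacting species, with either an observed or a hidden chain.

Several ideas are borrowed. Fluid models whose velocities are averages over the faces of an orthant come from queueing theory \cite{Mal}. So do the passage from the fluid model to recurrence or transience \cite{Dai,Meyn} and the tracking of fluid paths \cite{Bau}. Logarithmic scalings of uncontrolled population processes appear in \cite{DM,CMT}, and deterministic control on stratified domains appears in \cite{BH}.

Two difficulties require further arguments. First, a fluid path may change face infinitely often in finite time. We handle this by induction over the hierarchy, closing stochastic paths into renewal cycles on each face. Second, failure of fluid stability does not in general imply transience \cite{Bra}. Here we obtain the implication by trading a small decrease in mortality for a contraction of the whole fluid path.

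Section \ref{s2} formulates the problem. Section \ref{s3} contains basic estimates and the limit in the open orthant. Section \ref{s4} proves the uniform limit. Section \ref{s5} proves the threshold theorem and gives an example and the hierarchical equations. Section \ref{s6} concludes.

Throughout, $|\cdot|$ is the maximum norm, $\one=(1,\dots,1)$, and inequalities between vectors are componentwise. We put $S=(0,\infty)^n$. A \emph{community} is a subset $J\subset\{1,\dots,n\}$. Its indicator vector is $\one_J$ and its face is $S_J=\{x\in\bar S:x_i>0\iff i\in J\}$. The \emph{depth} of species $i$ is $\Lambda_i(x)=\log^+(1/x_i)\in[0,\infty]$. We write $d_J(x)=\max_{i\in J}\Lambda_i(x)$, with $d_\emptyset=0$. The constant $C$ may change from line to line and never depends on the strategy.

\section{Formulation}\label{s2}

Let $\al$ be an irreducible continuous-time Markov chain on a finite set $\M$, independent of the $n$-dimensional Brownian motion $W$. The following assumptions hold throughout, for every $a\in\M$.
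\begin{itemize}
\item[(A1)] $\mu(\cdot,a)$ is Lipschitz on $\bar S$ and $\sigma(a)$ is invertible.
\item[(A2)] $\sum_ic_ix_i\mu_i(x,a)\le\kappa_1-\kappa_2|x|^2$ on $\bar S$, for fixed $c\in S$ and $\kappa_1,\kappa_2>0$.
\item[(A3)] $f(\cdot,a):\bar S\to[0,\infty)^n$ is bounded and uniformly continuous.
\end{itemize}
They cover, for instance, competitive Lotka--Volterra systems and Lotka--Volterra food chains in which every species is self-limited.

We allow an additional mortality rate $\theta\in\rr$, which replaces $\mu$ by $\mu-\theta\one$ in \eqref{sde} and preserves the assumptions. It is fixed except in Section \ref{s5}, and the reader may take $\theta=0$ until then. Put $g_i=\mu_i-\frac12(\sigma\sigma')_{ii}$ and
\[
G(t)=\int_0^tg(X(s),\al(s))\,ds,\qquad \xi(t)=G(t)+\int_0^t\sigma(\al(s))\,dW(s).
\]
The state and the harvest can be written as
\begin{equation}\label{rep}
X_i(t)=x_ie^{\xi_i(t)-\theta t-L_i(t)},\qquad dZ_i(t)=x_ie^{\xi_i(t)-\theta t}\,d\big(1-e^{-L_i(t)}\big),
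\end{equation}
where $L_i$ is nondecreasing, right-continuous and $[0,\infty]$-valued, with $L_i(0-)=0$. A \emph{strategy} is such a process $L$ on the canonical space of $(\xi,\al)$, adapted to the right-continuous filtration of the observations. We treat two cases at once.
\begin{itemize}
\item[(O)] The observations are $(\xi,\al)$.
\item[(H)] The matrix $\sigma$ does not depend on $a$, and the observations are $\xi$ alone.
\end{itemize}
While $X\in S$, observing $\xi$ amounts to observing the abundances and one's own harvest. On the faces we keep all $n$ components of $\xi$ as observations.

Let $\F_t$ be the full filtration. Under the reference law $\pr^0_a$, the chain starts at $a$ and $\xi=\int\sigma(\al)\,dW^0$ for an independent Brownian motion $W^0$. The law $\pr_{x,a}$ of the controlled system has as its density the stochastic exponential of $\int\sigma(\al)^{-1}g(X,\al)\cdot dW^0$. The proof of Lemma \ref{mom} shows that this is a martingale. For an initial law $\pi$ of the chain, $V_r(x,\pi)$ is the supremum of \eqref{payoff} over all strategies under $\sum_a\pi_a\pr_{x,a}$. We write
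\[
\Gamma(t)=\int_{[0,t]}f(X(s-),\al(s))\cdot dZ(s),\qquad \Xi(t)=(G(t),\Gamma(t))\in\rr^{n+1},
\]
and $\|\Xi\|_{[s,t]}$ denotes the total variation of $\Xi$ on $[s,t]$.

Given the past up to a stopping time, the future is generated from the current state and regime by the strategy obtained by freezing that past. We call it the \emph{continuation}. Strategies can be concatenated at stopping times of the observations. In particular, from $x$ one can \emph{cut down} to any $x'\le x$ and use a strategy designed for $x'$. This changes the income by at most $C|x|$. Each of our constructions cuts down to countably many states only, so no measurable selection is needed.

\begin{rem}\label{equiv}
For $x\in S$, the constraint $X(t)\in S$ does not change the value. Indeed, replace $A_i=1-e^{-L_i}$ by $A_i^k(t)=(1-1/k)A_i(2^{-k}\lfloor2^kt\rfloor)$. Up to any integer horizon, the incomes converge pathwise by \eqref{rep} and dominated convergence, and the densities converge in $\pr^0_a$-probability. By Fatou's lemma, no expected income is lost in the limit.

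The same approximation applies to controls adapted to $(W,\al)$, because then $\xi^k\to\xi$ by Gronwall's inequality. For controls acting on a deterministic grid, $(W,\al)$ and $(\xi,\al)$ generate the same filtration. Hence in case (O), $V_r$ is the value defined in \cite{SZ}, with the convention that a harvest at a switching instant is paid at the price of the new regime.
\end{rem}

\section{Some Preliminary Results}\label{s3}

\begin{lem}\label{mom}
For every $x$, $a$ and $L$ there is a martingale $M$ with $\ex\sup_{t\le T}M(t)^2\le C(|x|+T)$ such that, for $s\le t$,
\begin{equation}\label{basic}
|X(t)|+\|\Xi\|_{[s,t]}\le C\big(|X(s-)|+t-s+|M(t)-M(s)|\big).
\end{equation}
There are constants $R_0,C_0\ge1$ for which the following also hold.
\begin{itemize}
\item[\rm(a)] $\ex\big[|X(\tau)|+\int_0^\tau|X|^2dt+\|\Xi\|_{[0,\tau]}\big]\le C(|x|+\ex\tau)$ for integrable stopping times $\tau$.
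\item[\rm(b)] $\ex|X(t)|^2\le C(1+|x|^2)$, and $\ex\sup_{t\le T}|X(t)|^2\le C(1+|x|^2)T$ for $T\ge1$.
\item[\rm(c)] $\rho=\inf\{t:|X(t)|\le R_0\}$ satisfies $\ex\rho\le C|x|$.
\item[\rm(d)] With probability tending to $1$ as $T\to\infty$, uniformly in $a$, $L$ and bounded $x$, we have for all $s\le t\le T$ that $|\xi(t)-G(t)|\le T^{2/3}$ and
\[
\|\Xi\|_{[s,t]}+|\xi(t)-\xi(s)|+|\theta|(t-s)\le C_0(t-s)+T^{2/3}.
\]
\end{itemize}
\end{lem}

\begin{proof}
Let $N=c\cdot X$ and $dM=\sum_{i,j}c_iX_i\sigma_{ij}\,dW_j$. By (A2),
\[
dN+\tfrac12\kappa_2|X|^2dt+c\cdot dZ\le C\,dt+dM,\qquad d\langle M\rangle\le C|X|^2dt .
\]
Since $f$ is bounded and $|g|\le C(1+|X|)$, this gives \eqref{basic}. After localization it gives (a), the bound on $M$, and (c) for large $R_0$. The computation is valid for the densities stopped when $|\xi|$ reaches $k$. It bounds their entropies $\frac12\ex\int g'(\sigma\sigma')^{-1}g\,dt$ on $[0,T]$ uniformly in $k$, so the density is a true martingale.

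It\^o's formula gives $dN^2\le(C-N^2)\,dt+2N\,dM$, which yields the first part of (b). The second follows by applying \eqref{basic} on unit intervals. Finally, the suprema of $|X|$, $|M|$ and $|\xi-G|$ over $[0,T]$ are $O(\sqrt T)$ in $L^2$, so \eqref{basic} implies (d).
\end{proof}

By \eqref{rep}, a depth can decrease on $[s,t]$ by at most $|\xi(t)-\xi(s)|+|\theta|(t-s)$. If there is no harvest, it can increase by at most the same amount.

\begin{lem}\label{gir}
The following hold uniformly in $a$, $L$ and $|x|\le R$.
\begin{itemize}
\item[\rm(a)] For each $\e>0$ there is $\delta>0$ such that $B\in\F_1$ and $\pr_{x,a}(B)\le\delta$ imply $\pr_a^0(B)\le\e$.
\item[\rm(b)] Let $x^J$ be $x$ with the coordinates outside $J$ set to zero, and let $\Xi^J$ be $\Xi$ computed from $x^J$. Fix $\delta>0$. Let $B_T$ be the event that $X$, computed from $x$, satisfies $X_i\le e^{-\delta T}$ on $[0-,T]$ for all $i\notin J$. As $T\to\infty$, the restrictions of $\pr_{x,a}$ and $\pr_{x^J,a}$ to $\F_T\cap B_T$ differ by $o(1)$ in total variation. Moreover, $1_{B_T}|\Xi(T)-\Xi^J(T)|/T\to0$ in probability.
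\end{itemize}
\end{lem}

\begin{proof}
(a) Since $|X|\le Re^{|\xi|+|\theta|}$ on $[0,1]$, the logarithm of the density is bounded in $L^1(\pr_a^0)$. Hence $\pr_a^0(B)\le C/k+e^k\pr_{x,a}(B)$ for every $k>0$.

(b) Until the condition defining $B_T$ first fails, the two drifts of $\xi$ differ by at most $Ce^{-\delta T}$. The relative entropy of the stopped laws is therefore at most $CTe^{-2\delta T}$, and Pinsker's inequality applies.

On $B_T$ the two versions of $G(T)$ differ by at most $CTe^{-\delta T}$. By \eqref{sde}, stopped in the same way, $\ex[1_{B_T}Z_i(T)]\le CTe^{-\delta T}$ for $i\notin J$. For $i\in J$ the two harvests coincide and have mean $O(T)$, and their prices differ by $o(1)$ by (A3).
\end{proof}

The next lemma removes the dependence of a nearly optimal strategy on its initial state and regime. It is in the spirit of the reachability argument in \cite{Pla}. By a \emph{history} we mean a path of the observations on $[0,1]$.

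\begin{lem}\label{forget}
Let $z\in S$ and $C_1>0$. There is $C_2$ with the following property. Suppose that $|x|\le R_0$, and that $\Delta_b\ge0$, $b\in\M$, are functions of the history with $\ex_{x,a}\Delta_{\al(1)}\le C_1$. Then there are histories $\omega_b$, which may be chosen outside any given null set, such that
\[
X(1,\omega_b)\le z,\qquad\Delta_b(\omega_b)\le C_2\qquad(b\in\M).
\]
In case {\rm(O)}, $\omega_b$ ends in regime $b$. In case {\rm(H)}, $\omega_b$ does not depend on $b$.
\end{lem}

\begin{proof}
The event $B=\{R_0e^{\xi_i(1)-\theta}\le z_i\text{ for all }i\}$ forces $X(1)\le z$, and $\pr^0_a(B,\al(1)=b)>0$ for all $a,b$. By Markov's inequality and Lemma \ref{gir}(a), $\pr_a^0(\Delta_b>C_2,\al(1)=b)$ is uniformly small for large $C_2$. This settles case (O). In case (H), $\xi$ and $\al$ are independent under $\pr^0_a$. Thus $\pr_a^0(\max_b\Delta_b>C_2)$ is small as well, and we make it less than $\pr^0_a(B)$.
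\end{proof}

We can now find the limit in the open orthant. The choice of record times in the proof is a familiar Tauberian device; compare \cite{LS}.

\begin{thm}\label{interior}
Assume {\rm(A1)--(A3)}, in case {\rm(O)} or {\rm(H)}. There is a constant $\la$ such that $rV_r(x,\pi)\to\la$ as $r\downarrow0$, uniformly in $\pi$ and locally uniformly in $x\in S$. For every $x\in S$ and every $\pi$,
\[
\la=\sup_L\ \limsup_{T\to\infty}\ T^{-1}\ex\,\Gamma(T).
\]
\end{thm}

\begin{proof}
Let $m(T)$ be the supremum of $\ex_{x,a}\Gamma(T)$ over $|x|\le R_0$, $a$ and $L$. Splitting at $\rho$ gives $\ex\Gamma(T)\le m(T)+C|x|$ for every $x$. By Lemma \ref{mom}(b),
\begin{equation}\label{tail}
\ex[\Gamma(T)-\Gamma(t)]\le m(T-t)+C(1+|x|),\qquad t\le T.
\end{equation}
So $m+C$ is subadditive, and $m(T)/T$ has a limit $\la$. Both upper bounds follow, because \eqref{payoff} equals $r\int_0^\infty e^{-rt}\ex\Gamma(t)\,dt$.

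Take data that attain $m(T+1)$ within $1$. Let $\Phi_b$ be the expected income, over a horizon $T$, of the continuation at time $1$ started in regime $b$. Lemma \ref{forget} applies to $\Delta_b=m(T)+C|X(1)|-\Phi_b$. From any $x\ge z$, cut down to $X(1,\omega_b)$ with $b=\al(0)$, and use the continuation after $\omega_b$. This is a strategy in both cases. It satisfies
\begin{equation}\label{good}
\ex_{x,b}\Gamma(T)\ge m(T)-C_2(z)\qquad\text{for all }b,
\end{equation}
with $C_2(z)$ independent of $T$.

For $\e>0$, the function $m(t)-(\la-\e)t$ tends to infinity. Hence there are arbitrarily large $T$ at which it is within $1$ of its supremum over $[0,T]$. For such $T$, \eqref{tail} and \eqref{good} give
\[
\ex\Gamma(t)\ge(\la-\e)t-C_2(z)-C(1+|x|),\qquad t\le T.
\]
Letting $T\to\infty$ and $\e\to0$, we obtain $V_r(x,\pi)\ge\la/r-C_2(z)-C(1+|x|)$.

Finally, by Remark \ref{equiv}, for integer $T$ we can achieve \eqref{good} within $1$ while keeping $X$ in $S$. Suppose a strategy has been defined up to time $T_k$. Choose $z_k\in S$ with $\pr(X(T_k)\ge z_k)\ge1-1/k$. On that event, use \eqref{good} with a horizon larger than $k(1+T_k+C_2(z_k))$. The resulting strategy has $\ex\Gamma(T_k)/T_k\to\la$.
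\end{proof}

\section{The Uniform Limit: Convergence}\label{s4}

We first introduce the two types of communities and the limiting control problem.

\begin{defn}\label{d-rec}
A community $J$ is \emph{recoverable} if there are $z\in S_J$ and $C$ with the following property. From each $x\in S_J$, some strategy achieves $X(\tau)\ge z$ at a stopping time $\tau$ of the observations, with
\[
\ex_{x,a}\tau\le C(1+d_J(x))\qquad\text{for all }a.
\]
In particular, $\emptyset$ is recoverable. A community $J$ is \emph{doomed} if there is $\gamma>0$ such that $\pr_{x,a}(d_J(X(T))\le\gamma T)\to0$ as $T\to\infty$, uniformly in $a$, $L$ and bounded $x\in S_J$.
\end{defn}

A vector $\zeta=(v,w)\in\rr^n\times\rr$ is a \emph{sustainable rate} of $J$ if, for some $x\in S_J$ and some strategy,
\[
\Xi(t)/t\to\zeta\quad\text{and}\quad d_J(X(t))/t\to0\qquad\pr_{x,a}\text{-a.s. for every }a.
\]
Thus $w$ is an income rate, and $v_i$, $i\notin J$, is the invasion rate of a missing species before the mortality $\theta$. We have $w\ge0$ and $|\zeta|\le C_0$. By \eqref{rep}, also $v_i\ge\theta$ for $i\in J$.

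For recoverable $J$, let $K_J$ be the closed convex hull of the sustainable rates, and let $H_J(p)=\sup_{\zeta\in K_J}p\cdot\zeta$. For all other $J$, put $K_J=\emptyset$.

\begin{defn}
Let $\Y=[0,\infty]^n$ and $J(y)=\{i:y_i=0\}$. A \emph{fluid path} consists of a $\Y$-valued function $y$ and a measurable function $\zeta=(v,w)$ such that
\begin{gather}
y(t)=y(0)+\int_0^t(\theta\one-v(s))\,ds+\ell(t),\label{f1}\\
\zeta(t)\in K_{J(y(t))}\quad\text{for a.e. }t.\label{f2}
\end{gather}
Here $\ell$ is nondecreasing, left-continuous and $\Y$-valued, with $\ell(0)=0$. A fluid path \emph{of the community $I$} has $y_i\equiv\infty$ for $i\notin I$, and we regard it as taking values in $[0,\infty]^I$. The fluid value is
\[
U(y_0)=\sup\Big\{\int_0^\infty e^{-t}w(t)\,dt:\ (y,\zeta)\text{ is a fluid path with }y(0)=y_0\Big\}.
\]
\end{defn}

Fluid paths are lower semicontinuous and may jump upward at will. They can be concatenated, and they can be rescaled by $y\mapsto ky(\cdot/k)$ for $k>0$.

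\begin{thm}\label{main}
Assume {\rm(A1)--(A3)}, in case {\rm(O)} or {\rm(H)}. Suppose that every community is recoverable or doomed. Then $U$ is continuous on $\Y$, and for every $R$,
\[
\lim_{r\downarrow0}\ \sup_{x\in\bar S,\ |x|\le R}\ \sup_\pi\ \big|rV_r(x,\pi)-U(r\Lambda(x))\big|=0.
\]
In particular, $rV_r$ converges on each face $S_I$ to $\la_I=\max\{w:(v,w)\in K_J,\ J\subset I\}$, and $\la=\la_{\{1,\dots,n\}}$.
\end{thm}

The upper bound will come from Proposition \ref{limit} and the lower bound from Proposition \ref{track}. We begin by closing pieces of trajectories into cycles.

\begin{lem}\label{cycle}
Let $J$ be recoverable.
\begin{itemize}
\item[\rm(a)] The property in Definition \ref{d-rec} holds for every target $z'\in S_J$. One can arrange that $\tau\ge1$ and $\pr_{x,a}(\al(\tau)=b)>0$ for all $a,b$.
\item[\rm(b)] $K_J\ne\emptyset$. In particular, $J$ is not doomed.
\item[\rm(c)] For each $b\in\M$, take a state $x_b\in S_J$ with $x_b\le\one_J$, a strategy with no harvest at time $0$, and a bounded stopping time $\tau$ of the observations. In case {\rm(H)}, let these be independent of $b$. Then for each $p\in\rr^{n+1}$ there is $b$ such that
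\[
\ex_{x_b,b}[p\cdot\Xi(\tau)-H_J(p)\tau]\le C(p)\,\ex_{x_b,b}\big[1+|X(\tau-)|+d_J(X(\tau-))\big].
\]
\end{itemize}
\end{lem}

\begin{proof}
(a) Cut down to $e^{-\lceil d_J(x)\rceil}\one_J$ and recover to $\{X\ge z\}$. Cut down to $z$ and wait one unit of time without harvesting. Stop if $X\ge z'$, and repeat otherwise. By Lemma \ref{gir}(a), each trial succeeds and ends in any prescribed regime with probability bounded below. Each trial after the first has bounded mean length.

(b), (c) Define a cycle as follows. Start from $x_b$, where $b$ is the current regime, and run the given strategy until $\tau$, omitting the harvest at $\tau$. Return to $\{X\ge\one_J\}$ by (a). Then cut down to $x_{b'}$, where $b'$ is the current regime. No knowledge of $b$ or $b'$ is needed in case (H). By Lemma \ref{mom}(a), the mean length of the return, the mean variation of $\Xi$ during it, and the mean omitted income are at most $C\,\ex[1+|X(\tau-)|+d_J(X(\tau-))]$.

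Repeat the cycle forever. The regimes at the starts of the cycles form a Markov chain with a positive transition matrix; let $\nu$ be its invariant law. By the strong law for Markov renewal processes,
\[
\frac{\Xi(t)}t\to\zeta=\frac{\ex_\nu[\text{increment of $\Xi$ over a cycle}]}{\ex_\nu[\text{length of a cycle}]}\quad\text{a.s.}
\]
Each cycle has depth zero just before its final cut. Its maximal depth before that cut is therefore at most the oscillation of $\xi(t)-\theta t\one$ over the cycle, which is integrable. Hence $d_J(X(t))/t\to0$ a.s., and $\zeta$ is sustainable. The inequality $p\cdot\zeta\le H_J(p)$ gives (c). The choice $x_b=\one_J$, $\tau=0$ gives (b).
\end{proof}

\begin{lem}\label{local}
Let $J$ be recoverable, $p\in\rr^{n+1}$, and $\e,R>0$. Then
\[
\lim_{\eta\downarrow0}\ \limsup_{T\to\infty}\ \sup\ \pr_{x,a}\Big(\sup_{t\le T}d_J(X(t))\le\eta T,\ \ p\cdot\Xi(T)\ge(H_J(p)+\e)T\Big)=0,
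\]
where the supremum is over $a$, $L$ and $x\in S_J$ with $|x|\le R$.
\end{lem}

\begin{proof}
\emph{Step 1.} Write $H=H_J(p)$, fix $D,T\ge1$, and let $\tau_D=\inf\{t:d_J(X(t))>D\}$. Let $m\in[0,\infty)$ be the supremum of
\begin{equation}\label{gain}
\ex_{x,a}[p\cdot\Xi(\tau)-H\tau],\qquad\tau=t\wedge\tau_D,
\end{equation}
over $t\le T$, $a$, $L$ and $x\in S_J$ with $|x|\le R_0$. Splitting at $\rho$ shows that \eqref{gain} is at most $m+C|x|$ for every $x\in S_J$. We claim that $m\le C(D+\sqrt T)$, with $C$ independent of $D$ and $T$.

Take data that attain $m$ within $1$. On $\{\tau>1\}$, let $\Phi_b$ be the value of \eqref{gain} for the continuation at time $1$, with initial regime $b$ and horizon $t-1$. On $\{\tau\le1\}$ put $\Phi_b=0$. Then $\Delta_b=m+C|X(1)|-\Phi_b\ge0$ and $\ex\Delta_{\al(1)}\le C$. Lemma \ref{forget} provides histories with $X(1,\omega_b)\le\one_J$ and $\Phi_b(\omega_b)\ge m-C_2$.

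If $m\le C_2$, the claim holds. Otherwise $\tau>1$ on these histories, and Lemma \ref{cycle}(c) applies to their continuations. These satisfy $d_J(X(\tau-))\le D$ and, by Lemma \ref{mom}(b), $\ex|X(\tau-)|\le C\sqrt T$. The claim follows.

\emph{Step 2.} Fix an integer $k$ and let $t_j=jT/k$. For $0\le j<k$ put
\begin{gather*}
\tau_j=t_{j+1}\wedge\inf\{t\ge t_j:d_J(X(t))>\eta T\},\\
Q_j=p\cdot(\Xi(\tau_j)-\Xi(t_j))-H(\tau_j-t_j).
\end{gather*}
For large $T$, Step 1 gives $\ex[Q_j\mid\F_{t_j}]\le C(\eta T+\sqrt T+|X(t_j)|)$, and \eqref{basic} gives $\ex Q_j^2\le C(T/k)^2$. On the event in the lemma, $\sum_jQ_j\ge\e T-CR$. Suppose that $Ck\eta\le\e/2$. Chebyshev's inequality for the martingale $\sum_j(Q_j-\ex[Q_j\mid\F_{t_j}])$ then bounds the upper limit in $T$ by $C/(k\e^2)$. Let $\eta\to0$ and then $k\to\infty$.
\end{proof}

\begin{prop}\label{limit}
Let $T_k\to\infty$, and let $x_k\in\bar S$ be bounded with $\Lambda(x_k)/T_k\to y_0\in\Y$. Take arbitrary initial regimes and strategies, and put $y^k(t)=\Lambda(X(T_kt))/T_k$ for the $k$th system. Along a subsequence, the systems can be realized on one probability space, together with a random solution $(y,\zeta)$ of \eqref{f1} starting from $y_0$, so that the following hold almost surely.
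\begin{itemize}
\item[\rm(a)] $\Xi(T_kt)/T_k\to\int_0^t\zeta(s)\,ds$ locally uniformly.
\item[\rm(b)] $y(t)\le\liminf_ky^k(t_k)\le\limsup_ky^k(t_k)\le y(t+)$ whenever $t_k\to t$.
\item[\rm(c)] If $J$ is recoverable or doomed, then $\zeta(t)\in K_J$ for a.e.\ $t$ with $J(y(t))=J$.
\end{itemize}
\end{prop}

We call $(y,\zeta)$ a \emph{fluid limit}. For doomed $J$, part (c) says that $\{t:J(y(t))=J\}$ is a null set.

\begin{proof}
By Lemma \ref{mom}(d), the scaled $\Xi$ are tight with Lipschitz limits, and the scaled $\xi-G$ vanishes. The monotone functions $L(T_k\cdot)/T_k$ lie in a space that is compact for convergence at continuity points. Let $\ell$ be the left-continuous version of their limit, with $\ell(0)=0$. By Lemma \ref{mom}(b), $\log^+|X(T_k\cdot)|/T_k$ vanishes locally uniformly. Skorokhod's representation and \eqref{rep} now give \eqref{f1}, (a) and (b).

For (c), first let $J$ be recoverable, and fix $p$ and $\e>0$. By Fubini's theorem, a.e.\ $s>0$ has the following properties almost surely: it is a Lebesgue point of $\zeta$, and each $y_i$ that is finite at $s$ is differentiable there. Fix such an $s$ and let
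\[
B=\{J(y(s))=J,\ p\cdot\zeta(s)>H_J(p)+2\e\}.
\]
On $B$ we have $y_i'(s)=0$ for $i\in J$, since $y_i\ge0$. Fix $\eta>0$, and let $B_h$ be the event that
\[
\max_{i\in J}y_i\le\eta h/2\ \text{ and }\ \min_{i\notin J}y_i\ge2h\ \text{ on }[s,s+2h],\qquad
\int_s^{s+h}p\cdot\zeta\,dt>(H_J(p)+2\e)h .
\]
On $B$, the event $B_h$ occurs for all small $h$. Hence $\pr(B)\le\liminf_{h\to0}\pr(B_h)$.

Put $T=hT_k$. On $B_h$, by (a) and (b), the $k$th system has three properties on $[sT_k,sT_k+T]$ for all large $k$. Its depth $d_J$ is at most $\eta T$. The species outside $J$ stay below $e^{-T}$. The increment of $p\cdot\Xi$ exceeds $(H_J(p)+2\e)T$.

Condition on $\F_{sT_k}$, and discard the event $|X(sT_k)|>R$, which has probability at most $C/R^2$. Lemma \ref{gir}(b) lets us pass to the face $S_J$. Lemma \ref{local} then gives $\pr(B_h)\le C/R^2+\omega_R(\eta)$, where $\omega_R$ does not depend on $h$ and $\omega_R(0+)=0$. Thus $\pr(B)=0$. Taking countably many $p$ and $\e$ proves (c) for $J$, because $K_J$ is compact and convex.

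For doomed $J$, drop the conditions on $\zeta$ from $B$ and $B_h$, take $\eta<\gamma$, and use Definition \ref{d-rec} in place of Lemma \ref{local}.
\end{proof}

For the converse we must follow fluid paths that may change face infinitely often. We isolate the deterministic part of the argument, since it is used again in Section \ref{s5}. For $J\subset I$, we write $y_J$ for the restriction of $y\in[0,\infty]^I$ to $J$.

\begin{lem}\label{rel}
For each community $I$, let a relation $y\go{t,q}Iy'$ be given, where $y,y'\in[0,\infty]^I$, $t\ge0$ and $q\in\rr^{n+1}$. Assume the following.
\begin{itemize}
\item[\rm(R1)] If $y\le y'$, then $y\go{0,0}Iy'$.
\item[\rm(R2)] If $y\go{t,q}Iy'$ and $y'\go{t',q'}Iy''$, then $y\go{t+t',q+q'}Iy''$.
\item[\rm(R3)] If $y\go{t_k,q^k}Iy^k$, $t_k\le t$ and $(t_k,q^k,y^k)\to(t,q,y')$, then $y\go{t,q}Iy'$.
\item[\rm(R4)] Let $J\subset I$ and $y_J\go{t,q}Jy'_J$. If $y_i>C_0t$ and $y_i'\ge y_i+\theta t-q_i$ for all $i\in I\setminus J$, then $y\go{t,q}Iy'$.
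\item[\rm(R5)] If $\zeta\in K_I$, then $0\go{t,t\zeta}I0$ for all $t\ge0$.
\end{itemize}
Then every fluid path of $I$ satisfies $y(0)\go{t,q}Iy(t)$, where $q=\int_0^t\zeta\,ds$.
\end{lem}

\begin{proof}
We use induction on the size of $I$. Call an interval \emph{good} if the conclusion holds for the path restricted to it.

\emph{Case 1: $y\ne0$ on $[0,t)$.} For $I=\emptyset$ this forces $t=0$. Let $u$ be the supremum of those $s\le t$ for which $[0,s]$ is good. By (R1), (R3) and left-continuity, $[0,u]$ is good. Suppose that $u<t$. Then $J=J(y(u))$ is a proper subset of $I$. For small $h$, the coordinates in $I\setminus J$ exceed $C_0h$ at time $u$ and stay positive on $[u,u+h]$. On that interval $(y_J,\zeta)$ is therefore a fluid path of $J$. By induction and (R4), $[u,u+h]$ is good. By (R2), this contradicts the choice of $u$.

\emph{Case 2: the set $F=\{s\le t:y(s)=0\}$ is nonempty.} It is closed, by lower semicontinuity. The interval $[0,\min F]$ is good by Case 1. Let $u<u'$ be the endpoints of a component of $[0,t]\setminus F$ with $u\in F$. Case 1 applies on $[u+h,u']$. By (R1) and (R2), its initial point can be replaced by $0$. Letting $h\to0$ and using (R3), we see that $[u,u']$ is good.

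If $F$ has Lebesgue measure $|F|>0$, then $|F|^{-1}\int_F\zeta\,ds\in K_I$ by \eqref{f2} and convexity. Then (R5) relates $0$ to $0$ with time $|F|$ and increment $\int_F\zeta\,ds$. Now compose the initial piece, this relation, finitely many excursions from $0$ to $0$, and the final piece $[\max F,t]$. Let the number of excursions increase and apply (R3).
\end{proof}

\begin{prop}\label{track}
Let $(y,\zeta)$ be a fluid path on $[0,t]$, put $q=\int_0^t\zeta\,ds$, and let $\e>0$. There is $\delta\in(0,\e]$ with the following property. For all large $T$ there is a strategy from the state $x$ with $\Lambda(x)=T(y(0)+\delta\one)$ such that, for every $a$,
\begin{equation}\label{reach}
\pr_{x,a}\big(\Lambda(X(tT))\le T(y(t)+\e\one),\ \ |\Xi(tT)-Tq|\le\e T\big)\ge1-\e.
\end{equation}
The same can be achieved simultaneously at finitely many prescribed times.
\end{prop}

\begin{proof}
Define $y\go{t,q}Iy'$ to mean that the first assertion holds for every $\e$, with $y$ and $y'$ in place of $y(0)$ and $y(t)$, and with the coordinates outside $I$ infinite. We check the hypotheses of Lemma \ref{rel}. Property (R1) is clear.

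For (R2), choose $\delta'$ for the second piece, and run the first piece with accuracy $\delta'$. If it succeeds, cut down to the initial state of the second. By Lemma \ref{mom}(b), the cut changes $\Xi$ by $o(T)$ in probability. This construction also meets the intermediate target, which will give the last assertion.

For (R3), use the strategy for a large $k$ and stop harvesting at time $t_kT$. Lemma \ref{mom}(d) controls the remaining time.

For (R4), use the strategy for $J$, with $L_i=0$ for $i\notin J$. By Lemma \ref{mom}(d), with $\pr_{x^J,a}$-probability tending to one, we have $x_ie^{\xi_i(s)-\theta s}\le e^{-\delta T}$ for all $s\le tT$ and $i\notin J$. Lemma \ref{gir}(b) therefore transfers the estimate from $x^J$ to $x$. For $i\in I\setminus J$, the final depth is $T(y_i+\delta+\theta t)-G_i(tT)+o(T)$, as required.

For (R5), by (R2) and (R3) we may assume that $\zeta$ is a sustainable rate. From depth $\delta T$, use Lemma \ref{cycle}(a) to reach the initial state of a strategy that realizes $\zeta$. The time spent and the variation of $\Xi$ have mean at most $C(1+\delta T)$. Afterwards, the depth $d_I$ and the deviation of $\Xi$ from its linear trend are $o(T)$ almost surely, uniformly over a period of length $tT$. For small $\delta$, Markov's inequality gives \eqref{reach}.
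\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $r_k=1/T_k\to0$, let $x_k$ be bounded with $r_k\Lambda(x_k)\to y_0$, and let $\pi_k$ be arbitrary. We show that
\begin{equation}\label{seq}
r_kV_{r_k}(x_k,\pi_k)\to U(y_0).
\end{equation}
The scaled payoff is $\ex\int_0^\infty e^{-t}\,T_k^{-1}\Gamma(T_kt)\,dt$. By \eqref{basic}, the second moment of $T_k^{-1}\Gamma(T_kt)$ is at most $C(1+t)^2$.

For the upper bound we may take each $\pi_k$ to be a point mass. Apply Proposition \ref{limit} to nearly optimal strategies. By hypothesis, the fluid limit is almost surely a fluid path. By uniform integrability, the scaled payoffs converge along the subsequence to $\ex\int_0^\infty e^{-t}w\,dt\le U(y_0)$.

For the lower bound, take a fluid path from $y_0$ and times $0=t_0<\dots<t_N$. For each $\delta>0$ we eventually have $\Lambda(x_k)\le T_k(y_0+\delta\one)$. So we can cut down and apply Proposition \ref{track}. Since income is nonnegative,
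\[
\liminf_kr_kV_{r_k}(x_k,\pi_k)\ge\sum_{j<N}e^{-t_{j+1}}\int_{t_j}^{t_{j+1}}w\,dt .
\]
Refining the partition and letting $t_N\to\infty$ proves \eqref{seq}.

Every $y\in\Y$ equals $r\Lambda(x)$ for some $x\le\one$. A diagonal argument based on \eqref{seq} therefore shows that $U$ is continuous. Uniform convergence then follows from the compactness of $\Y$.

Finally, for $x\in S_I$, the limit $y_0$ of $r\Lambda(x)$ is $0$ on $I$ and $\infty$ elsewhere. Every path from $y_0$ has $w\le\la_I$ a.e. Conversely, for $J\subset I$, a path may send the coordinates outside $J$ to $\infty$ and then use any constant $\zeta\in K_J$. Hence $U(y_0)=\la_I$.
\end{proof}

\section{The Uniform Limit: Genericity}\label{s5}

We now show that the hypothesis of Theorem \ref{main} can fail for only finitely many values of $\theta$. The first step is a recursive test for recoverability.

\begin{lem}\label{test}
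Let $I\neq\emptyset$, and suppose that every proper subset of $I$ is recoverable or doomed. Then $I$ is recoverable if and only if some fluid path of $I$ leads from $\one$ to $0$.
\end{lem}

\begin{proof}
Suppose that $I$ is recoverable. The recovery strategies from $e^{-k}\one_I$ reach depth $0$ by time $Ck$ with probability at least $1/2$. By Proposition \ref{limit}(b), a fluid limit of these strategies reaches $0$ with positive probability. By Proposition \ref{limit}(c), it is a fluid path until it first does so.

Conversely, take such a path, of duration $t$, and put $k=C_0t+2$. By Proposition \ref{track}, for every large integer $D$ there is a strategy from $e^{-D}\one_I$ with $d_I(X(tD))\le\e D$ with probability at least $1-\e$. By Lemma \ref{mom}(d), the depth stays at most $kD$ on this event, apart from a set of probability $o(1)$.

Stop the strategy early if the depth exceeds $kD$, omitting the harvest at that instant. The final depth, rounded up, then has mean at most $\e D+2\e kD+1$. This is at most $D/2$ for a suitable $\e$ and all $D\ge D_0$. Cut down to the rounded depth and repeat until it is below $D_0$. The total time has mean at most $2tD$. So $I$ is recoverable, with $z=e^{-D_0}\one_I$.
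\end{proof}

\begin{thm}\label{dich}
Assume {\rm(A1)} and {\rm(A2)}, in case {\rm(O)} or {\rm(H)}. For every nonempty community $I$ there is $\theta_I\in[-\infty,\infty]$ such that $I$ is recoverable when $\theta<\theta_I$ and doomed when $\theta>\theta_I$.
\end{thm}

\begin{proof}
Prices play no role, so take $f=0$. Let $\theta'<\theta$. The strategy $L+(\theta-\theta')t\one$ at level $\theta'$ produces the same $X$ and $\xi$ as $L$ does at level $\theta$. Hence recoverability passes to lower levels and being doomed passes to higher levels. Also, the sets $K_J$ grow as the level decreases. In particular, a fluid path at level $\theta$, or \emph{$\theta$-path}, is also a $\theta'$-path.

Let $\theta_I$ be the supremum of the levels at which $I$ is recoverable. We prove by induction on the size of $I$ that $I$ is doomed at each $\theta>\theta_I$. Choose
\[
\theta_I<\theta_1<\theta_2<\theta_3<\theta,
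\]
with none of $\theta_1,\theta_2,\theta_3$ equal to the threshold of a proper subset of $I$. It suffices to prove that $I$ is doomed at $\theta_3$.

Unless stated otherwise, paths are paths of $I$, states lie in $\bar S_I$, and $d=d_I$. At each of the three levels, the induction hypothesis and Proposition \ref{limit} show that a fluid limit is a fluid path until its first visit to $0$.

\emph{Step 1. No $\theta_1$-path from a point with all coordinates positive reaches $0$.} Otherwise an initial upward jump and a rescaling would give a path from $\one$ to $0$. By Lemma \ref{test}, $I$ would be recoverable at $\theta_1>\theta_I$.

\emph{Step 2. No $\theta_2$-path from a nonzero point reaches $0$.} Suppose that $y$ does, first at time $t$. Its coordinates are then finite on $[0,t]$. By \eqref{f2}, there is $s\in(0,t)$ such that $J=J(y(s))$ is recoverable at $\theta_2$, and hence at $\theta_1$. Note that $J\ne I$.

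Put $\beta=\theta_2-\theta_1$. For $u\in[s-h,s]$, subtract $\beta(u-s+h)$ from the coordinates of $y(u)$ in $I\setminus J$. By left-continuity, they remain positive if $h$ is small. The result is a $\theta_1$-path from $y(s-h)$ to the point $y'$ given by
\[
y'_i=0\quad(i\in J),\qquad y_i'=y_i(s)-\beta h>0\quad(i\in I\setminus J).
\]
Apply Proposition \ref{track} to this path with a small $\e$, and take a fluid limit. This limit starts from $y(s-h)+\delta\one$, so it avoids $0$ by Step 1. With positive probability it is at most $y'+\e\one$ at time $h$. We thus have a $\theta_1$-path from a strictly positive point to a point below $y'+\e\one$.

Continue it by jumping up to $y'+\e\one$. If $J\ne\emptyset$, bring the coordinates in $J$ to zero by the path of Lemma \ref{test} for $J$, rescaled by $\e$. Let the other coordinates follow \eqref{f1} with $\ell_i$ constant. They move by at most $C\e$. For small $\e$, they therefore remain positive and end below $y_i(s)$. Now jump up to $y(s)$ and follow $y$ to $0$. This contradicts Step 1.

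\emph{Step 3. For each $t^*$ there is $c_1>0$ such that every $\theta_2$-path with $|y(0)|=1$ has $|y(t)|\ge c_1$ for $t\le t^*$.} Otherwise there are paths of duration at most $t^*$ from norm $1$ to norm at most $1/k$. Track the $k$th path by Proposition \ref{track}, with $\e=1/k$ and $T_k$ large. A fluid limit of this sequence starts at norm $1$ and reaches $0$, contrary to Step 2.

\emph{Step 4. There is $\gamma>0$ such that every $\theta_3$-path with $y(0)\ne0$ satisfies $|y(t)|\ge\gamma t$.} We may assume that $|y(t)|<\infty$. Then $|y|$ is bounded on $[0,t]$. It is also bounded away from zero, by Step 2 and lower semicontinuity. Now put $\beta=\theta_3-\theta_2$ and $A(u)=\int_0^u|y|^{-1}ds$. Choose $s\in[0,t]$ at which $|y|e^{-\beta A/2}$ is at least half of its supremum. Then
\begin{equation}\label{env}
|y(u)|\le2|y(s)|\,e^{\beta(A(u)-A(s))/2},\qquad0\le u\le t.
\end{equation}
For $u\in[s,t]$, contract space and time together by setting
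\[
\phi(u)=\frac{e^{-\beta(A(u)-A(s))}}{|y(s)|},\qquad\tilde u=\int_s^u\phi,\qquad\tilde y(\tilde u)=\phi(u)y(u).
\]
The zero coordinates are unchanged, and
\[
d\tilde y=\Big(\theta_3\one-\beta\frac{y}{|y|}-v\Big)d\tilde u+\phi\,d\ell .
\]
Since $\theta_3-\beta y_i/|y|\ge\theta_2$, the function $\tilde y$ is a $\theta_2$-path. It starts at norm $1$. By \eqref{env}, its duration $\int_s^t\phi|y|\,dA$ is at most $4/\beta$. Step 3 gives $\phi(t)|y(t)|\ge c_1$. Using \eqref{env} again,
\[
t=\int_0^t|y|\,dA\le\frac4\beta|y(s)|e^{\beta(A(t)-A(s))/2}\le\frac4{\beta\phi(t)}\le\frac{4}{\beta c_1}|y(t)|.
\]

\emph{Step 5. The community $I$ is doomed at $\theta_3$.} By Steps 2 and 4 and Proposition \ref{limit}, for each $\delta>0$,
\begin{equation}\label{escape}
\pr_{x,a}\big(d(X(s))>\gamma s/2\text{ for all }s\in[T/2,T]\big)\to1\qquad(T\to\infty),
\end{equation}
uniformly in $a$, $L$ and states with $|x|\le R_0$ and $d(x)\ge\delta T$. It remains to show that every strategy reaches such a state quickly.

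Fix a strategy. After time $\rho$, divide time into stages, each beginning with $|X|\le R_0$. Let $D_0$ be a large constant and let $d$ be the depth at the start of a stage.

If $d\ge D_0$, let a time $16d/\gamma$ pass and then wait until $|X|\le R_0$. By \eqref{escape}, the depth exceeds $8d$ before the wait with probability at least $3/4$. By Lemma \ref{mom}, the length of the wait and the depth lost during it have bounded means. For large $D_0$, the stage therefore ends with depth at least $4d$ with probability at least $1/2$.

If $d<D_0$, let one unit of time pass. By Lemma \ref{gir}(a) and \eqref{rep}, we then have $X\le e^{-4D_0}\one$ with probability bounded below. If this fails, wait until $|X|\le R_0$ and try again. The stage ends at the first success.

Let $e_j$ be the maximum of $D_0$ and the depth at the start of stage $j$. In both cases, the stage has conditional mean length at most $Ce_j$, and $e_{j+1}\ge4e_j$ with conditional probability at least $1/2$. For $D>D_0$, let $N=\min\{j:e_j\ge D\}$. On $\{j<N\}$, the conditional mean of $e_{j+1}\wedge4D-e_j$ is at least $e_j$. Summing over $j$ gives $\ex\sum_{j<N}e_j\le4D$. Thus a state with $|X|\le R_0$ and depth at least $D$ is reached in mean time at most $C(|x|+D)$.

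Take $D=\delta T$. Such a state is reached before time $T/2$ with probability at least $1-C\delta-o(1)$. Applying \eqref{escape} from there gives
\[
\pr_{x,a}(d(X(T))\le\gamma T/4)\le C\delta+o(1),
\]
uniformly in $a$, $L$ and bounded $x$. Since $\delta$ is arbitrary, $I$ is doomed.
\end{proof}

Theorems \ref{main} and \ref{dich} together give the following statement.

\begin{thm}
Assume {\rm(A1)--(A3)}, in case {\rm(O)} or {\rm(H)}. For all but at most $2^n-1$ values of $\theta\in\rr$, the model with growth rates $\mu-\theta\one$ satisfies
\[
rV_r(x,\pi)-U(r\Lambda(x))\to0\qquad(r\downarrow0),
\]
uniformly in $\pi$ and on bounded subsets of $\bar S$.
\end{thm}

\begin{exm}
Let $\theta=0$, and let a bar denote the average under the invariant law of $\al$.

Suppose first that $g_i(x,a)\le g_i(0,a)$ and $\bar g_i(0)\ne0$ for all $i$, as in a generic competitive system. A community that contains a species with $\bar g_i(0)<0$ is doomed, by \eqref{rep}. Every other community is recoverable, by induction and Lemma \ref{test}, since $K_\emptyset=\{(\bar g(0),0)\}$. So Theorem \ref{main} applies.

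Next consider a prey and a predator with
\[
g_1=k_1(a)-b_{11}x_1-b_{12}x_2,\qquad g_2=-k_2(a)+b_{21}x_1-b_{22}x_2 .
\]
Assume that $b_{ij}$, $\bar k_1$, $\bar k_2$ and $\chi=b_{21}\bar k_1/b_{11}-\bar k_2$ are positive, and that $f_1=0$. As above, $\{1\}$ is recoverable and $\{2\}$ is doomed. A sustainable rate of $\{1\}$ has the form $(\bar k_1-b_{11}m,\ b_{21}m-\bar k_2,\ 0)$, where $m$ is the time average of the prey. The condition $v_1\ge0$ gives $v_2\le\chi$, with equality when the prey is not harvested.

Hence $\{1,2\}$ is recoverable by Lemma \ref{test}. Income is earned only at $y=0$. The fastest way there is to wait for the prey, while the predator declines further, and then to leave the prey unharvested. Therefore, in both cases (O) and (H),
\[
U(y)=\la\exp\Big\{-\Big(1+\frac{\bar k_2}\chi\Big)\frac{y_1}{\bar k_1}-\frac{y_2}\chi\Big\}.
\]
Here the information available to the manager enters only through $\la$.\hfill$\Box$
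\end{exm}

We end with the counterpart, in the limit $r\to0$, of the hierarchy of equations in \cite{SZ}. Put $\Y_J=\{y\in[0,\infty)^n:J(y)=J\}$.

\begin{prop}\label{pde}
Let $\theta=0$ and assume the hypotheses of Theorem \ref{main}. Then $U$ is the smallest continuous function $u:\Y\to\rr$ that is nonincreasing in each variable and whose restriction to $\Y_J$, for every recoverable $J$, is a viscosity supersolution of
\[
u-\max_{(v,w)\in K_J}\Big\{w-\sum_{i\notin J}v_iD_{y_i}u\Big\}=0 .
\]
\end{prop}

\begin{proof}
The supersolution property holds if and only if it holds for the linear equation associated with each $(v,w)\in K_J$. For a continuous function, this is equivalent to the inequality along characteristics
\begin{equation}\label{char}
u(0,z)\ge(1-e^{-t})w+e^{-t}u(0,z-tv_{J^c}),
\end{equation}
whenever $z$ and $z-tv_{J^c}$ lie in $(0,\infty)^{J^c}$. By continuity, \eqref{char} extends to infinite coordinates. The function $U$ is continuous by Theorem \ref{main}. It is nonincreasing because paths may jump upward, and it satisfies \eqref{char} because paths can be concatenated.

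Let $u$ be any function with these properties. Define $y\go{t,q}Iy'$ to mean that $|q|\le C_0t$, $q_{n+1}\ge0$, and
\[
u(y,z)\ge e^{-t}\big[q_{n+1}+u(y',z-q_{I^c})\big]\qquad\text{for all }z\in(C_0t,\infty]^{I^c}.
\]
Monotonicity gives (R1) and (R4), substitution gives (R2), and continuity gives (R3). Property (R5) follows from \eqref{char}, since $1-e^{-t}\ge te^{-t}$. By Lemma \ref{rel}, every fluid path satisfies
\[
u(y(s))\ge e^{-h}\Big[\int_s^{s+h}w\,dt+u(y(s+h))\Big].
\]
Iterating and letting $h\to0$ gives $u\ge U$.
\end{proof}

\section{Conclusions and Remarks}\label{s6}

Under (A1)--(A3), the scaled value converges in the open orthant to the long-run average value. Except for finitely many mortality levels, it is approximated uniformly, up to every face, by one deterministic control problem. The noise, the switching and the information structure enter that problem only through the convex sets $K_J$.

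Some cases are not covered. If a community is neither recoverable nor doomed, Theorem \ref{interior} still applies, but we make no claim about the boundary layer. Our proofs use nondegenerate multiplicative noise, so they do not apply to all the coefficients allowed in \cite{SZ}, or to demographic noise. For a hidden chain we assumed that $\sigma$ does not depend on the regime and that only $\xi$ is observed. Finally, the sets $K_J$ are defined by long-run control problems on the faces, and in general they are not explicit.

\begin{thebibliography}{99}\small
\bibitem{AH} L.H.R. Alvarez E. and A. Hening, Optimal sustainable harvesting of populations in random environments, arXiv:1807.02464.
\bibitem{Bau} N. B\"auerle, Asymptotic optimality of tracking policies in stochastic networks, \emph{Ann. Appl. Probab.} 10 (2000).
\bibitem{Bra} M. Bramson, A stable queueing network with unstable fluid model, \emph{Ann. Appl. Probab.} 9 (1999).
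\bibitem{BH} A. Bressan and Y. Hong, Optimal control problems on stratified domains, \emph{Netw. Heterog. Media} 2 (2007).
\bibitem{CCF} A. Calvia, F. Cannerozzi and G. Ferrari, Optimal policy characterization for a class of multi-dimensional ergodic singular stochastic control problems, arXiv:2510.11158.
\bibitem{CMT} N. Champagnat, S. M\'el\'eard and V.C. Tran, Stochastic analysis of emergence of evolutionary cyclic behavior in population dynamics with transfer, \emph{Ann. Appl. Probab.} 31 (2021).
\bibitem{Dai} J.G. Dai, On positive Harris recurrence of multiclass queueing networks: a unified approach via fluid limit models, \emph{Ann. Appl. Probab.} 5 (1995).
\bibitem{DM} R. Durrett and J. Mayberry, Traveling waves of selective sweeps, \emph{Ann. Appl. Probab.} 21 (2011).
\bibitem{HN} A. Hening and D.H. Nguyen, Coexistence and extinction for stochastic Kolmogorov systems, arXiv:1704.06984.
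\bibitem{HNS} A. Hening, D.H. Nguyen and S.J. Schreiber, A classification of the dynamics of three-dimensional stochastic ecological systems, arXiv:2004.00535.
\bibitem{HTPY} A. Hening, K.Q. Tran, T.T. Phan and G. Yin, Harvesting of interacting stochastic populations, arXiv:1810.05609.
\bibitem{KXYZ} K. Kunwai, F. Xi, G. Yin and C. Zhu, On an ergodic two-sided singular control problem, arXiv:2108.05500.
\bibitem{LS} E. Lehrer and S. Sorin, A uniform Tauberian theorem in dynamic programming, \emph{Math. Oper. Res.} 17 (1992).
\bibitem{LLZ} G. Liang, Z. Liu and M. Zervos, Singular stochastic control problems motivated by the optimal sustainable exploitation of an ecosystem, arXiv:2008.05576.
\bibitem{Mal} V.A. Malyshev, Networks and dynamical systems, \emph{Adv. in Appl. Probab.} 25 (1993).
\bibitem{MRT} J.L. Menaldi, M. Robin and M.I. Taksar, Singular ergodic control for multidimensional Gaussian processes, \emph{Math. Control Signals Systems} 5 (1992).
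\bibitem{Meyn} S.P. Meyn, Transience of multiclass queueing networks via fluid limit models, \emph{Ann. Appl. Probab.} 5 (1995).
\bibitem{NY} D.H. Nguyen and G. Yin, Long-run average sustainable harvesting policies: near optimality, arXiv:1710.02890.
\bibitem{Pla} L.K. Platzman, Optimal infinite-horizon undiscounted control of finite probabilistic systems, \emph{SIAM J. Control Optim.} 18 (1980).
\bibitem{SZ} Q. Song and C. Zhu, On singular control problems with state constraints and regime-switching: a viscosity solution approach, arXiv:1208.5757.
\end{thebibliography}

\end{document}
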